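# Roadmaps are Probably Near-Optimal after Sufficient Computation: A Short Proof by Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Dobson, Moustakides and Bekris stated a bound on the probability that PRM\* lacks a path within relative error $\delta$ of the optimum after $n$ iterations. Their derivation approximates the mean and variance of a path length through a long sequence of integrals, and it treats the optimal path as straight. This work gives a short proof of their inequality, with the same constants and no approximations, for the shortest roadmap path of positive clearance. It covers all $\delta$ above the threshold that their use of Chebyshev's inequality requires. The inequality is proven for every $n$ when the optimal path is straight. For optimal paths of any shape and a fixed ratio of ball radius to clearance, it is proven for all $n$ beyond a problem-dependent iteration $n_0$. The proof places each covering ball after seeing the sample in the previous one, which bounds the excess length by a sum of independent terms.

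## 1 Background

Roadmap planners are usually analyzed by covering a path with hyperballs and asking that each receive a sample (Kavraki et al., 1998). Karaman and Frazzoli (2011) used such coverings to prove that PRM\* is asymptotically optimal. Dobson and Bekris (2013) proposed a finite-time counterpart, *probabilistic near-optimality* (PNO). A closed-form PNO bound is the main theorem of Dobson, Moustakides and Bekris (2014; see also 2015), cited below as DMB. Because consecutive edges share a random endpoint, their derivation needs three moments of distances between hyperballs. Two of these are replaced by Taylor approximations without error bounds.

Other results have a different form. Janson et al. (2015) give a convergence rate in the absence of obstacles. The triangle inequality gives short proofs with an error linear in the ratio $\lambda$ of ball radius to ball spacing (Bernstein et al., 2000; Tsao et al., 2020). The DMB bound reaches errors quadratic in $\lambda$. In the plane with $\lambda=1/2$, it applies to $\delta>1/16$, whereas the triangle inequality on the same balls needs $\delta\ge1$. Arias-Castro and Le Gouic (2019, Remark 2) note that quadratic error is attainable in convex domains.

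This work makes the following contributions:

- It proves the DMB inequality for the shortest roadmap path of positive clearance and $\delta>\frac{d-1}{d+2}\lambda^2$. In the straight setting of their derivation, this takes three short lemmas and holds at every iteration. No variance or covariance of edge lengths is computed.
- It removes the straightness assumption for fixed $\lambda$ and all sufficiently large iterations.
- It shows that the inequality can fail for the path through the first samples of fixed balls, which is the path DMB analyze. A rigorous proof therefore has to use another path.

Steering toward a look-ahead point is the idea of pure pursuit path tracking (Coulter, 1992). Building a path greedily through random points is also an established technique (Bordenave, 2008; Dani et al., 2021). Here the two are combined so that the chosen balls remain disjoint, which keeps the probability of coverage unchanged.

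## 2 Problem Setup

Let $\mathcal C_{\rm free}\subset\mathbb R^d$, $d\ge2$, have finite positive volume, and let $q_s\ne q_g$ be the query. A path has *clearance* $\epsilon$ if the open ball of radius $\epsilon$ about each of its points is free. The length of a shortest such path from $q_s$ to $q_g$ is $I^*_\epsilon$. The problem is assumed *robustly feasible*, meaning that $I^*_{\epsilon_0}<\infty$ for some $\epsilon_0>0$.

The vertices of the roadmap are $q_s$, $q_g$ and independent uniform samples $Q_1,\dots,Q_n$ from $\mathcal C_{\rm free}$. Two vertices are joined if the segment between them is free and has length at most
$$r_n=\gamma\Big(\frac{\ln n}{n}\Big)^{1/d},\qquad \gamma>4\Big(\big(1+\tfrac1d\big)\frac{|\mathcal C_{\rm free}|}{V_d}\Big)^{1/d},$$
where $V_d$ is the volume of the unit ball. Let $I_n$ be the least length of a roadmap path from $q_s$ to $q_g$ with positive clearance, or $\infty$ if there is none. When $\mathcal C_{\rm free}$ is open, this is simply the length of the shortest roadmap path.

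Following DMB, put $\epsilon_n=r_n/2$ and consider iterations with $0<\epsilon_n\le\epsilon_0$. Hyperballs have radius $\beta_n=\lambda\epsilon_n$, where $0<\lambda\le\frac12$. Write
$$I^*=I^*_{\epsilon_n},\qquad M=\lceil I^*/\epsilon_n\rceil,\qquad a=\frac{V_d\beta_n^d}{|\mathcal C_{\rm free}|},\qquad \kappa=\frac{d-1}{d+2}\,\lambda^2 .$$

**Defn. 1 (Probability of coverage).** $P_k$ is the probability that $k$ fixed disjoint free sets, each of volume $V_d\beta_n^d$, all contain a sample. By convention $P_0=1$, and $P_k=0$ if $ka>1$.

The value $P_k$ does not depend on the choice of sets, and it is nonincreasing in $k$. DMB place $M+1$ disjoint hyperballs along the optimal path and write $\Omega_n^\beta$ for the event that all are occupied. Thus $\mathbb P(\Omega_n^\beta)=P_{M+1}$.

**Prop. 1 (The PNO bound).** The roadmap is said to satisfy the PNO bound at iteration $n$ if, for every $\delta>\kappa$,
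$$\mathbb P\big(|I_n-I^*|\ge\delta I^*\big)\le 1+\mathbb P(\Omega_n^\beta)(\chi-1),\qquad 
\chi=\frac{4\lambda^2\epsilon_n^2/(d+2)}{(I^*)^2(\delta-\kappa)^2}. \tag{1}$$

Theorem 1 of DMB asserts that the roadmap contains a path whose length satisfies (1). The condition $\delta>\kappa$ is implicit there, since it makes the deviation in Chebyshev's inequality positive. Their derivation also takes the centers to be $\epsilon_n$ apart, takes consecutive triples of centers to be collinear, and uses $I^*=M\epsilon_n$. Together these make the optimal path a segment.

## 3 Derivation

This section builds a chain of samples, determines its distribution, and bounds its length. Lengths are measured in units of $\epsilon_n$, so the connection radius is $2$ and hyperballs have radius $\lambda$.

The only outside result used is the inequality of Hoeffding (1963). If $Z_1,\dots,Z_N$ are independent with values in $[0,b]$, then for $s>0$,
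$$\mathbb P\Big(\sum_i (Z_i-\mathbb EZ_i)\ge s\Big)\le e^{-2s^2/(Nb^2)}.$$

### 3.1 Constructing the hyperballs

A *guide* is a path $\pi:[0,L]\to\mathbb R^d$ from $q_s$ to $q_g$, parametrized by arc length, that is either a segment with clearance $1$ or a path of any shape with clearance $3$.

Given a guide, start from $x_0=p_0=q_s$ and $t_0=0$. At step $i=1,2,\dots$, stop and set $K=i-1$ if $|x_{i-1}-q_g|\le2$. Otherwise:

- Let $t_i$ be the largest $t$ with $|\pi(t)-x_{i-1}|\le3$, and let $p_i=\pi(t_i)$. Write $p_i-x_{i-1}=D_ie_i$, where $D_i>0$ and $|e_i|=1$.
- Let $B_i$ be the open ball of radius $\lambda$ about $m_i=x_{i-1}+\frac32e_i$.
- Choose any point $x_i=m_i+U_i$ of $B_i$.

Either $D_i=3$, or $p_i=q_g$ and $2<D_i<3$. Hence $|m_i-p_i|=D_i-\frac32\le\frac32$, and
$$|x_i-x_{i-1}|<2,\qquad |x_i-p_i|\le D_i-\tfrac32+|U_i|<2. \tag{2}$$
By (2), if another step is taken then $t_{i+1}$ exists and $t_{i+1}\ge t_i$. Also by (2), $D_i<3$ can occur only at the last step.

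Call $(x_1,\dots,x_K)$ a *chain*, and let $\ell$ be the length of the polygon $x_0,\dots,x_K,q_g$. Let $u_i=\langle U_i,e_i\rangle$ and $h_i=|U_i-u_ie_i|$ be the forward and sideways offsets of $x_i$.

**Lemma 1 (Geometry of a chain).** However the points are chosen:

1. The balls $B_i$ are pairwise disjoint.
2. The balls are free, and the polygon has positive clearance and edges of length at most $2$.
3. If $0\le k<K$, then $k\le\sum_{i\le k}(\frac32-|U_i|)<L-2$.
4. $\ell\le L+\frac34\sum_{i<K}h_i^2+\frac43\lambda^2$.

**Proof.** *Part 1.* Let $i<j$. If $j=i+1$, then $|m_j-x_i|=\frac32$. If $j>i+1$, then $D_{i+1}=3$ and $t_j\ge t_{i+1}$, so the maximality of $t_{i+1}$ gives $|p_j-x_i|\ge3$. This implies $|m_j-x_i|\ge\frac32$. In both cases $|m_j-m_i|>\frac32-\lambda\ge2\lambda$.

*Part 2.* The edge lengths follow from (2) and the stopping rule. If the guide has clearance $3$, then (2) and $D_i\le3$ put all balls and edges in its open $3$-neighborhood, which is free.

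If the guide is a segment, its open $1$-neighborhood $T$ is convex and free. With $\alpha=3/(2D_i)\in[\frac12,1)$,
$$m_i+U_i=(1-\alpha)\,x_{i-1}+\alpha\,(p_i+U_i/\alpha),\qquad |U_i/\alpha|<1 .$$
By induction all balls lie in $T$, and therefore so do all edges.

*Part 3.* Let $\Phi_i=|x_i-p_i|+L-t_i$. Then $\Phi_0=L$ and $\Phi_i\ge|x_i-q_g|$. Since $D_i\le|x_{i-1}-p_{i-1}|+t_i-t_{i-1}$,
$$\Phi_{i-1}-\Phi_i\ \ge\ D_i-|x_i-p_i|\ \ge\ \tfrac32-|U_i|\ >\ 1. \tag{3}$$
Sum over $i\le k$, and use $\Phi_k>2$ for $k<K$.

*Part 4.* Summing the first inequality of (3) and using $|x_K-q_g|\le\Phi_K$ gives
$$\ell\le L+\sum_{i\le K}\Delta_i,\qquad \Delta_i=|x_i-x_{i-1}|+|x_i-p_i|-D_i .$$
Recall that $\sqrt{v^2+z}\le v+z/(2v)$ for $v>0$ and $z\ge-v^2$. For $i<K$, $D_i=3$ and $|u_i|<\frac12$, so
$$\Delta_i=\sqrt{(\tfrac32+u_i)^2+h_i^2}+\sqrt{(\tfrac32-u_i)^2+h_i^2}-3\le\frac{6h_i^2}{9-4u_i^2}\le\tfrac34h_i^2 .$$
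For $i=K$, put $w=D_K-\frac32>\frac12$. The same inequality gives
$$|x_K-x_{K-1}|\le\tfrac32+u_K+\frac{\lambda^2}{3},\qquad |x_K-p_K|\le w-u_K+\frac{\lambda^2}{2w}.$$
Hence $\Delta_K\le\frac43\lambda^2$. $\square$

### 3.2 Deriving the distribution of the chain

There are two natural ways to choose the points. In the *roadmap run*, $x_i$ is the sample of lowest index in $B_i$, and the run fails if $B_i$ is empty. By Lemma 1, a completed roadmap run shows that $I_n\le\ell$.

In the *ideal run*, $U_1,U_2,\dots$ are independent and uniform in the ball of radius $\lambda$. Its law is denoted $\tilde{\mathbb P}$. After the run stops, take $e_i$ to be a fixed unit vector, so that $h_i$ is defined for all $i$.

In the ideal run, $e_i$ depends only on earlier offsets and $U_i$ is rotation invariant. The variables $h_i^2\in[0,\lambda^2]$ are therefore independent and identically distributed. Since $\tilde{\mathbb P}(|U_i|\le s)=(s/\lambda)^d$ for $0\le s\le\lambda$,
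$$\tilde{\mathbb E}|U_i|=\frac{d\lambda}{d+1},\qquad \tilde{\mathbb E}h_i^2=\frac{d-1}{d}\,\tilde{\mathbb E}|U_i|^2=\kappa . \tag{4}$$

**Lemma 2 (Coverage of moving hyperballs).** For every Borel set $A$ of chains and every integer $m\ge0$, the roadmap run completes with a chain in $A$ with probability at least
$$P_m\,\tilde{\mathbb P}\big(A\cap\{K\le m\}\big).$$

**Proof.** Let $A_k\subset(\mathbb R^d)^k$ consist of the chains in $A$ with $k$ points. The ideal run has density $(V_d\lambda^d)^{-k}$ on $A_k$. Thus, for distinct indices $j_1,\dots,j_k$,
$$\mathbb P\big((Q_{j_1},\dots,Q_{j_k})\in A_k\big)=a^k\,\tilde{\mathbb P}(A_k).$$
Condition on these $k$ samples, which fixes the disjoint balls $B_1,\dots,B_k$. The roadmap run selects exactly these samples if and only if every other sample $Q_l$ avoids each $B_i$ with $j_i>l$. The probability of completing with a chain in $A_k$ is therefore
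$$\tilde{\mathbb P}(A_k)\sum_{j_1,\dots,j_k\text{ distinct}}a^k\prod_{l\notin\{j_1,\dots,j_k\}}\big(1-a\,\#\{i:j_i>l\}\big).$$
The sum equals $P_k$, because it also results from splitting the coverage of $k$ fixed disjoint balls according to the first sample in each. Add over $k\le m$ and use $P_k\ge P_m$. $\square$

### 3.3 Deriving a tail bound

Each step loses at most $\frac34\kappa$ on average, apart from the last, and there are fewer than $L$ steps. The permitted loss exceeds $\kappa L$, so a single concentration inequality suffices.

**Lemma 3 (Length relative to a guide).** Let a guide have length $L$. Put $\sigma=2\lambda/\sqrt{d+2}$ and $y=(\delta-\kappa)L/\sigma$. If $y\ge1$, then
$$\mathbb P\big(I_n<(1+\delta)L\big)\ge P_{\lceil L\rceil}\big(1-e^{-8y/9}\big).$$

**Proof.** If $L\le2$, the query points are adjacent and $I_n\le L$. Otherwise put $N=\lceil L\rceil-3$ and $S=\sum_{i\le N}h_i^2$. Then $L>N+2$, and $K\le N+1$ by Lemma 1. By Lemma 2, it suffices to show that $\tilde{\mathbb P}(\ell\ge(1+\delta)L)\le e^{-8y/9}$.

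Since $\kappa=\lambda^2-\frac34\sigma^2$ and $\sigma\le\lambda\le\frac12$,
$$\tfrac43\lambda^2-2\kappa=\tfrac32\sigma^2-\tfrac23\lambda^2\le\sigma^2\le\tfrac12\sigma y .$$
By part 4 of Lemma 1, the event $\ell\ge(1+\delta)L$ therefore implies
$$\tfrac34S\ \ge\ \kappa L+\sigma y-\tfrac43\lambda^2\ \ge\ \kappa N+\tfrac12\sigma y .$$
This is impossible if $N=0$. It is also impossible if $d\ge10$, because then $\kappa\ge\frac34\lambda^2$.

In the remaining cases it says that $S-\kappa N\ge(\kappa N+2\sigma y)/3$. By (4) and Hoeffding's inequality, its probability is at most
$$\exp\Big(-\frac{2(\kappa N+2\sigma y)^2}{9N\lambda^4}\Big)\le\exp\Big(-\frac{16\,\kappa\sigma y}{9\lambda^4}\Big),$$
using $(v+w)^2\ge4vw$. Finally, $\kappa\sigma/\lambda^4\ge4(d-1)/(d+2)^{3/2}\ge\frac12$ for $2\le d\le9$. $\square$

### 3.4 Completing the PNO guarantee

**Thm. 1 (Probabilistic near-optimality of PRM\*).** Consider a robustly feasible problem in dimension $d\ge2$, and let $0<\lambda\le\frac12$.

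**(a)** At every iteration with $0<\epsilon_n\le\epsilon_0$ at which the optimal path is a segment, (1) holds for all $\delta>\kappa$. When $\chi\le1$, it also holds with $\chi$ replaced by the smaller quantity $e^{-8/(9\sqrt\chi)}$.

**(b)** For optimal paths of any shape, there is an $n_0$, depending on the problem, $\gamma$ and $\lambda$, such that (1) holds for all $n>n_0$ and all $\delta>\kappa$.

**Proof of (a).** If $\chi>1$, then (1) is trivial. Otherwise use the optimal segment as the guide, so that $L=I^*$ and $\chi=y^{-2}$. No path is shorter than the segment, so Lemma 3 gives
$$\mathbb P\big(|I_n-I^*|<\delta I^*\big)\ge P_{M+1}\big(1-e^{-8y/9}\big).$$
Since $2\ln y\le2y/e<8y/9$, it follows that $e^{-8y/9}<\chi$. $\square$

This proves the theorem under the assumptions of the DMB derivation. The rest of the section treats curved optimal paths.

**Proof of (b).** As $\epsilon\downarrow0$, the length $I^*_\epsilon$ decreases to $I_0^*>0$, the infimum over all paths of positive clearance. For large $n$, take as the guide a shortest path of clearance $3\epsilon_n$. In units of $\epsilon_n$, $M\to\infty$, while $L/M$, $I^*/M$ and $I_0^*/M$ all tend to $1$. Put $\eta=1/(4d+4)$, and choose $n_0$ so that for $n>n_0$,
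$$L\le(1+\eta)M,\qquad L+\tfrac78\kappa M+\tfrac13<(1+\kappa)I^*, \tag{5}$$
$$I_0^*\ge(1-\kappa)I^*,\qquad e^{-M/288}+e^{-8\eta^2M}\le\frac1{(d+2)M^2}. \tag{6}$$
Then $I_n\ge I_0^*>(1-\delta)I^*$, so only the upper deviation needs to be bounded.

*Case $\kappa<\delta<2\lambda$.* Here $\chi\ge1/((d+2)M^2)$. By (4), $\tilde{\mathbb E}|U_i|\le\frac12-2\eta$ and $\tilde{\mathbb E}h_i^2=\kappa\ge\lambda^2/4$. By Hoeffding's inequality and (6), with $\tilde{\mathbb P}$-probability at least $1-\chi$ both
$$\sum_{i\le M}h_i^2\le\tfrac76\kappa M\qquad\text{and}\qquad\sum_{i\le M}\big(\tfrac32-|U_i|\big)\ge(1+\eta)M$$
hold. On this event, (5) and parts 3 and 4 of Lemma 1 give $K\le M$ and $\ell<(1+\kappa)I^*$. Lemma 2 now yields (1).

*Case $\delta\ge2\lambda$.* The classical triangle-inequality argument suffices. Let $c_0=q_s$, and let $c_{j+1}$ be the last point of the optimal path within distance $1$ of $c_j$, until $c_k=q_g$. Every hop but the last has length $1$, so $k-1<I^*$. The points $c_1,\dots,c_{k-1}$ are pairwise at least $1$ apart.

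The open $\lambda$-balls about these points are thus all occupied with probability $P_{k-1}\ge P_{M+1}$. Join $q_s$ to $q_g$ through one sample from each. Every edge has length at most $2$. Each of its points is at distance less than $\frac12+\lambda\le1$ from some $c_j$, so the path has positive clearance. Its length is at most $I^*+2\lambda(k-1)<(1+\delta)I^*$, which gives (1). $\square$

## 4 Using the guarantee in practice

### 4.1 Considering early iterations

Lemma 3 applies to curved paths without any condition of the form $n>n_0$, provided that the benchmark has clearance $3\epsilon_n$. In the original units, suppose that $L=I^*_{3\epsilon_n}$ is finite and that
$$y=\frac{(\delta-\kappa)L\sqrt{d+2}}{2\beta_n}\ge1 .$$
The union bound $P_k\ge1-ke^{-na}$ then gives
$$\mathbb P\big(I_n\ge(1+\delta)L\big)\le\lceil L/\epsilon_n\rceil\,e^{-na}+e^{-8y/9}.$$

### 4.2 Considering the first-sample path

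The guarantee cannot be applied to the path through the first samples of the fixed DMB balls. Take an empty unit square and $\lambda=\frac12$, so that $\kappa=\frac1{16}$. For each large $n$, take a centered query of length $M\epsilon_n\in[\frac12,\frac12+\epsilon_n]$.

Given $\Omega_n^\beta$, the first samples are independent and uniform in their balls. Each edge then has length $\epsilon_n|1+z|$, where $z$ is a rotation-invariant complex variable with $|z|<1$ and $\mathbb E|z|^2=\frac14$. Expanding $|1+z|=(1+z)^{1/2}(1+\bar z)^{1/2}$ and averaging over rotations gives
$$\mu:=\mathbb E|1+z|=\sum_{k\ge0}\binom{1/2}{k}^2\mathbb E|z|^{2k}>1+\kappa .$$

Fix $\delta$ with $\kappa<\delta<\mu-1$. Apply the law of large numbers to the odd and even edges separately. It shows that the path is longer than $(1+\delta)I^*$ with conditional probability tending to $1$. However, $\mathbb P(\Omega_n^\beta)\ge1-(M+1)n^{-3/2}\to1$ and $\chi\to0$, so the right side of (1) tends to $0$. The terms with $k\ge2$ are the ones that the Taylor approximation discards.

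## 5 Discussion

Fixed hyperballs make neighboring edges dependent, and this dependence leads to the integrals in the original derivation. Placing each hyperball between the current vertex and a look-ahead point removes it. What remains is one square-root inequality, the second moment of a uniform point in a ball, and Hoeffding's inequality.

One range is not covered. DMB take $n_0$ to be the first iteration with $\epsilon_n\le\epsilon_0$. Thm. 1 matches this for straight optimal paths, but for curved ones its $n_0$ may be larger. Between the two thresholds, (1) is established for curved paths neither here nor by the original derivation, and Section 4.1 gives a bound only against $I^*_{3\epsilon_n}$. A pursuit rule that rounds corners within clearance $\epsilon_n$ would be a natural next step.
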